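# Interval Censoring, Case 2: A Short Proof of the Limit Theorem for the One-Step Estimator

Claude

*Autonomous unpublished manuscript*

In case 2 interval censoring, an event time with distribution function $F_0$ is located only relative to two observation times $U\le V$. Let $F_n^{(1)}$ be the result of one step of the iterative convex minorant algorithm started at $F_0$. Wellner's (1995) theorem assumes continuity and positivity conditions at a point $t_0$, and a condition making close pairs $(U,V)$ rare near $t_0$. It asserts that

$$n^{1/3}\{F_n^{(1)}(t_0)-F_0(t_0)\}\to_d 2\{\tfrac12 f_0(t_0)/c_2(t_0)\}^{1/3}Z,$$

where $Z$ has Chernoff's distribution and $c_2(t_0)$ is explicit. The published argument uses empirical process theory and a localization lemma whose long proof is omitted.

We give a short, complete proof under the same hypotheses. Localization follows from one elementary finite-sample inequality, and the local limit follows from the martingale central limit theorem. No entropy bound, peeling argument or preliminary consistency result is needed.

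*Key words and phrases.* Chernoff's distribution, convex minorant, interval censored data, localization, supermartingale.

## 1. Interval Censoring: The Model and the One-Step Estimator

Let $X\ge0$ have distribution function $F_0$. Let $(U,V)$, with $0\le U\le V$, be independent of $X$ and have distribution $H$. Throughout, $F_0$ and $H$ have densities $f_0$ and $h$, and $h_1,h_2$ are the marginal densities of $U,V$. Each of $n$ independent subjects supplies a copy of $(U,V,\Delta_1,\Delta_2,\Delta_3)$, where

$$\Delta_1=1_{[X\le U]},\qquad \Delta_2=1_{[U<X\le V]},\qquad \Delta_3=1_{[V<X]}.$$

Given $(U,V)$, these three events have probabilities

$$p_1=F_0(U),\qquad p_2=F_0(V)-F_0(U),\qquad p_3=1-F_0(V).$$

Attach to the two observation times of a subject the *scores*

$$S_U=\frac{\Delta_1}{p_1}-\frac{\Delta_2}{p_2},\qquad S_V=\frac{\Delta_2}{p_2}-\frac{\Delta_3}{p_3},$$

with $0/0=0$. The letter $T$ will range over all $2n$ observation times. Almost surely these are distinct from each other and from any given point. Put

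$$G_n^{(0)}(t)=\frac1n\sum_{T\le t}S_T^2,\qquad V_n^{(0)}(t)=\frac1n\sum_{T\le t}\{S_T+F_0(T)S_T^2\}.$$

Since exactly one $\Delta_j$ is nonzero, these are the processes $G_{F_0}$ and $V_{F_0}$ of Wellner (1995), Section 1.

Form the greatest convex minorant of the origin and the points $(G_n^{(0)}(T),V_n^{(0)}(T))$. At each $T$ with $S_T\ne0$, the one-step estimator $F_n^{(1)}(T)$ is the left derivative of this minorant at $G_n^{(0)}(T)$. Between these times it is customarily a right-continuous step function. Our proof covers any nondecreasing extension.

## 2. The Limit Theorem and Earlier Work

Groeneboom introduced $F_n^{(1)}$ as a tractable stand-in for the nonparametric maximum likelihood estimator (NPMLE). He obtained the rate $(n\log n)^{-1/3}$ for it when $h$ is positive on the diagonal; see Groeneboom and Wellner (1992). Wellner (1995) considered densities $h$ with little mass near the diagonal. For $y\ge0$ define

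$$k_1(u;y)=\int_u^\infty\frac{h(u,v)}{F_0(v)-F_0(u)}\,1_{[1/(F_0(v)-F_0(u))>y]}\,dv,$$

$$k_2(v;y)=\int_0^v\frac{h(u,v)}{F_0(v)-F_0(u)}\,1_{[1/(F_0(v)-F_0(u))>y]}\,du,$$

where a positive number divided by zero is $\infty$. Write $k_i(t)=k_i(t;0)$ and

$$c_2(t)=\frac{h_1(t)}{F_0(t)}+k_1(t)+k_2(t)+\frac{h_2(t)}{1-F_0(t)}.$$

The separation hypothesis is that, for all $r,\epsilon>0$ and $i=1,2$,

$$\alpha\int_{t_0-r/\alpha}^{t_0+r/\alpha}k_i(u;\epsilon\alpha)\,du\to0\qquad\text{as }\alpha\to\infty. \tag{2.1}$$

Let $B$ be standard two-sided Brownian motion with $B(0)=0$. Almost surely $B(t)-t^2$ has a unique maximizer $Z$ (Kim and Pollard (1990), Lemma 2.6).

**Theorem 2.1** (Wellner (1995), Theorem 3.1). *Assume that $0<F_0(t_0)<1$ and that $F_0$ has derivative $f_0(t_0)>0$ at $t_0$. Assume that $h_1,h_2,k_1,k_2$ are finite and continuous at $t_0$, that $c_2(t_0)>0$, and that (2.1) holds. Then*

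$$n^{1/3}\{F_n^{(1)}(t_0)-F_0(t_0)\}\Big/\{\tfrac12f_0(t_0)/c_2(t_0)\}^{1/3}\to_d2Z.$$

This statement spells out three conventions of the original. The value $f_0(t_0)$ is the derivative of $F_0$ at $t_0$. The constant $c_2(t_0)$, by which one divides, is nonzero. Condition (2.1) is Wellner's (3.6), which is written for intervals from $t_0$ to $t_0+t/\alpha$ and used on both sides of $t_0$. His restriction on $H(t_0,t_0)$ is not needed, nor is a bound on the supports.

The original proof has three parts. Lemma 6.1 there obtains a local limit process from the empirical process results of Kim and Pollard (1990). Lemma 6.2 confines certain minimizers to within $O_p(n^{-1/3})$ of $t_0$. It is modelled on Lemma 5.6 of Groeneboom and Wellner (1992), and its proof is omitted as "rather long". The last part uses convergence of a whole process of minimizers and a stationarity property of the limit. Groeneboom (2013), Section 3, restates the theorem without proof.

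The usual general route to such a localization is to prove consistency, bound a modulus of continuity, and sum probabilities over shells around $t_0$ ("peeling"). See van der Vaart and Wellner (1996), Section 3.2. Westling and Carone (2020), Theorem 3, give a general limit theorem for slopes of convex minorants, with a modulus bound and uniform approximation conditions among its hypotheses.

Such conditions are awkward here, because the weights $S_T^2$ can have heavy tails. For example, let $F_0$ be uniform on $[0,1]$ and let $h(u,v)\propto(v-u)^\beta$ on $0\le u\le v\le1$, with $0<\beta\le2$. This is a case of Wellner's Example 3, and Theorem 2.1 applies at every $t_0\in(0,1)$. Yet $EG_n^{(0)}(t_0)=\infty$, and the increments of $G_n^{(0)}$ near $t_0$ have infinite variance. (For the same reason, the variance estimate that ends the proof of Wellner's Lemma 6.1 requires a truncation.)

## 3. A Finite-Sample Inequality and a Local Limit

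We deduce Theorem 2.1 from two lemmas. The first says that the squared scores offset the fluctuations of the scores over a whole half-line. Let $q(s)=s+s^2$, and for $\lambda>0$ put

$$D^+=-\min_{t\ge t_0}\sum_{t_0<T\le t}q(\lambda S_T),\qquad D^-=-\min_{t\le t_0}\sum_{t<T\le t_0}q(-\lambda S_T).$$

Both are nonnegative, since the empty sum is included.

**Lemma 3.1.** *For any $F_0$ and $H$ with densities, any $n$, and $0<\lambda\le\min\{F_0(t_0),1-F_0(t_0)\}$,*

$$ED^\pm\le4+n\lambda\,P(U\le t_0<V,\ p_2<\lambda).$$

For the second lemma take $\lambda=n^{-1/3}$ and write $s_T=\lambda S_T$. Let $w_n$ and $g_n$ be the right-continuous step functions on $\mathbb R$ that vanish at $0$ and jump by $s_T$ and $s_T^2$, respectively, at the points $(T-t_0)/\lambda$.

**Lemma 3.2.** *Under the hypotheses of Theorem 2.1, with $c=c_2(t_0)$, for every $r>0$,*

$$\sup_{|t|\le r}|g_n(t)-ct|\to_p0\qquad\text{and}\qquad w_n\to_d\sqrt c\,B\quad\text{in }D[-r,r].$$

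Several ingredients are borrowed. The passage from slopes to minimizers is the switch relation of Groeneboom (1985). Invariance principles are classical in isotonic regression; see Wright (1981). Martingale maximal inequalities are used to localize monotone estimators by Durot (2007) and by Groeneboom and Jongbloed (2014), Theorem 11.3. The supermartingale in Lemma 3.1 is a variant of one in Fan, Grama and Liu (2015). Letting an empirical quadratic term do the localizing is the "offset" idea of Liang, Rakhlin and Sridharan (2015).

The step for which we know no precedent is the treatment of close pairs in Lemma 3.1. Their two scores, which may be huge, are merged into one well-behaved score without raising any partial sum.

## 4. Discussion and Further Problems

The proof is short for three reasons.

- Lemma 3.1 covers all distances from $t_0$ at once. It replaces the consistency argument, the modulus bound and the peeling. No lower bound on the growth of $G_n^{(0)}$ is needed outside the $n^{-1/3}$ window.
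- Inside that window, a single deletion of close pairs makes the scores both small and conditionally independent.
- The process $g_n$ is the quadratic variation of $w_n$. One law of large numbers therefore identifies both the noise and the drift of the limit.

Two questions are not addressed here.

A. Does the NPMLE have the same limit under the hypotheses of Theorem 2.1? Groeneboom (1996) proved that it does under stronger hypotheses, which include a fixed positive lower bound on $V-U$.

B. Is there a version of Lemma 3.1 with the scores evaluated at the NPMLE? Our proof uses their conditional independence across subjects, which would then be lost.

## 5. Proofs for Sections 2 and 3

We use two textbook facts about martingales.

*Maximal inequality.* A nonnegative supermartingale starting at $1$ ever reaches the level $b>0$ with probability at most $1/b$.

*Martingale central limit theorem* (Ethier and Kurtz (1986), Theorem 7.1.4; see also Whitt (2007)). Let $M_n$ be càdlàg martingales on $[0,b]$ that start at $0$ and have jumps bounded in absolute value by constants tending to $0$. If the quadratic variations satisfy $[M_n](t)\to_p ct$ for each $t$, then $M_n\to_d\sqrt c\,B$ in $D[0,b]$.

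Write $E_*$ for conditional expectation given all the observation times. Under this conditioning the subjects remain independent.

**Proof of Lemma 3.1.** Condition on the observation times. Call a random variable $\eta$ *admissible* if $\eta\le1$ and $E_*\eta\ge0$. For independent admissible $\eta_1,\dots,\eta_m$ we claim that

$$E_*\Big[-\min_{0\le k\le m}\sum_{j\le k}q(\eta_j)\Big]\le2. \tag{5.1}$$

Indeed, $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, so $e^{-q(s)/2}\le1-s/2$ for $s\le1$. Hence $\exp\{-\frac12\sum_{j\le k}q(\eta_j)\}$ is at most $\prod_{j\le k}(1-\eta_j/2)$, which is a positive supermartingale starting at $1$. The variable in brackets therefore exceeds $y$ with probability at most $e^{-y/2}$. Integrating over $y>0$ gives (5.1).

For a given subject put $\ell_j=\lambda\Delta_j/p_j$, so that $\lambda S_U=\ell_1-\ell_2$ and $\lambda S_V=\ell_2-\ell_3$. Only one $\ell_j$ is nonzero, and $E_*\ell_j=\lambda1_{[p_j>0]}$. Thus $\ell_i-\ell_j$ is admissible whenever $p_i\ge\lambda$. Note that $U>t_0$ implies $p_1\ge\lambda$.

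Only subjects with $V>t_0$ contribute to $D^+$. They are of three kinds.

(a) *$p_2\ge\lambda$.* Then $\lambda S_V$ is admissible, and so is $\lambda S_U$ if $U>t_0$. Leave these terms as they are.

(b) *$p_2<\lambda$ and $U>t_0$.* Now $\ell_2$ is either $0$ or greater than $1$, so $q(-\ell_2)\ge0$. Since only one $\ell_j$ is nonzero,

$$q(\lambda S_U)=q(\ell_1)+q(-\ell_2)\ge0,\qquad q(\lambda S_U)+q(\lambda S_V)=q(\ell_1-\ell_3)+2\ell_2^2.$$

So no partial sum increases if we drop the term at $U$ and replace the term at $V$ by $q(\ell_1-\ell_3)$. We do so, and note that $\ell_1-\ell_3$ is admissible.

(c) *$p_2<\lambda$ and $U\le t_0$.* The only term is $q(\lambda S_V)\ge\lambda S_V\ge-\ell_3$. Dropping it lowers $D^+$ by at most $\ell_3$. The sum of $\ell_3$ over all such subjects has unconditional mean at most $n\lambda P(U\le t_0<V,\ p_2<\lambda)$.

Every remaining term is $q$ of an admissible variable. The terms located at $U$-times come from different subjects, so (5.1) applies to them in order of time. The same holds for the terms located at $V$-times. The two families together contribute at most $2+2$ to $ED^+$, which proves the bound for $D^+$.

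For $D^-$, replace $(X,U,V,t_0)$ by $(-X,-V,-U,-t_0)$; we did not use that the times are nonnegative. This reflection exchanges the indices $1$ and $3$ and changes the sign of every score. It leaves the probability in the bound unchanged. □

From now on $\lambda=n^{-1/3}$, so that $n\lambda^2=1/\lambda$. We write $f=f_0(t_0)$ and $c=c_2(t_0)$.

**Proof of Lemma 3.2.** Let $I_n=[t_0-r\lambda,t_0+r\lambda]$. There is a $\kappa>0$ such that, for large $n$, $\kappa\le F_0\le1-\kappa$ on $I_n$. Also $k_1,k_2$ are then finite on $I_n$, so almost surely $p_2>0$ for every subject with a time in $I_n$. For $U\in I_n$,

$$E_*s_U=0,\qquad E_*|s_U|=2\lambda,\qquad E_*s_U^2=\lambda^2\Big(\frac1{p_1}+\frac1{p_2}\Big). \tag{5.2}$$

The same holds for $V\in I_n$, with $p_3$ in place of $p_1$. Hence, for $|t|\le r$,

$$Eg_n(t)=\frac1\lambda\int_{t_0}^{t_0+\lambda t}c_2(u)\,du\to ct.$$

Let $R_n(K)$ be the sum of $|s_T|+s_T^2$ over those $T\in I_n$ whose subject has $p_2<K\lambda$. Once $K\lambda\le\kappa$, (5.2) shows that each such term has conditional mean at most $2\lambda+2\lambda^2/p_2\le2(K+1)\lambda^2/p_2$. So for fixed $K$, by (2.1),

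$$ER_n(K)\le\frac{2(K+1)}\lambda\sum_{i=1}^2\int_{I_n}k_i\Big(u;\frac1{K\lambda}\Big)\,du\to0.$$

Choose $K_n\to\infty$ so slowly that $K_n\lambda\le\kappa$ and $ER_n(K_n)\to0$. Delete all subjects with $p_2<K_n\lambda$. The resulting processes $\tilde w_n,\tilde g_n$ differ from $w_n,g_n$ on $[-r,r]$ by at most $R_n(K_n)$. It therefore suffices to treat them, and we still have $E\tilde g_n(t)\to ct$. For large $n$ the remaining subjects have two properties:

(i) $|s_T|\le1/K_n$ for $T\in I_n$, since both denominators in $S_T$ are at least $K_n\lambda$;

(ii) no subject has both times in $I_n$, since $F_0$ gives $I_n$ mass $O(\lambda)$.

Thus $\tilde g_n(t)$ is a sum of $n$ independent terms of one sign, each at most $K_n^{-2}$ in absolute value. Its variance is at most $K_n^{-2}|E\tilde g_n(t)|\to0$. So $\tilde g_n(t)\to_pct$, and by monotonicity the convergence is uniform on $[-r,r]$.

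By (ii) and (5.2), the jumps of $\tilde w_n$ in $[-r,r]$ are independent and centered, given the observation times. Hence

$$M_n(t)=\tilde w_n(t-r)-\tilde w_n(-r),\qquad 0\le t\le2r,$$

is a martingale for the filtration generated by all the observation times and its own past. Its jumps are bounded by $1/K_n$, and $[M_n](t)=\tilde g_n(t-r)-\tilde g_n(-r)\to_pct$. The martingale central limit theorem now gives $\tilde w_n=M_n(r+\cdot)-M_n(r)\to_d\sqrt c\,B$. □

**Proof of Theorem 2.1.** Fix $x\in\mathbb R$. Put $a=F_0(t_0)+\lambda x$ and $C_n=V_n^{(0)}-aG_n^{(0)}$, and define

$$Y_n(t)=\lambda^{-2}\{C_n(t_0+\lambda t)-C_n(t_0)\},\qquad m_n^+=\min_{t\ge0}Y_n(t),\qquad m_n^-=\min_{t\le0}Y_n(t).$$

*Step 1: switching.* Let $\tau$ minimize $C_n$. The line of slope $a$ through $(G_n^{(0)}(\tau),V_n^{(0)}(\tau))$ supports the convex minorant at that point. So, for times with $S_T\ne0$, we have $F_n^{(1)}(T)\le a$ if $T\le\tau$ and $F_n^{(1)}(T)\ge a$ if $T>\tau$.

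If $m_n^+<m_n^-$, then $\tau>t_0$ and $C_n(\tau)<C_n(t_0)$, so such a time lies in $(t_0,\tau]$. If $m_n^-<m_n^+$, one lies in $(\tau,t_0]$ for the same reason. With $\xi_n=n^{1/3}\{F_n^{(1)}(t_0)-F_0(t_0)\}$, monotonicity of $F_n^{(1)}$ gives

$$m_n^+<m_n^-\ \Rightarrow\ \xi_n\le x,\qquad\qquad m_n^-<m_n^+\ \Rightarrow\ \xi_n\ge x. \tag{5.3}$$

*Step 2: convergence on compact intervals.* Comparing jumps shows that $Y_n=w_n+A_n$, where

$$A_n(t)=\int_0^t\phi_n\,dg_n,\qquad \phi_n(t)=\frac{F_0(t_0+\lambda t)-a}\lambda.$$

Here $\int_0^t$ means $\int_{(0,t]}$ for $t\ge0$ and $-\int_{(t,0]}$ for $t<0$. The function $\phi_n$ is nondecreasing, and it tends to $ft-x$ uniformly on compact intervals. By integration by parts and Lemma 3.2, uniformly on such intervals,

$$A_n(t)=(ft-x)g_n(t)-f\int_0^tg_n(u)\,du+o_p(1)\to_pc\big(\tfrac12ft^2-xt\big).$$

Therefore $Y_n\to_dY$ in every $D[-r,r]$, where

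$$Y(t)=\sqrt c\,B(t)+c\big(\tfrac12ft^2-xt\big).$$

*Step 3: localization.* If $U\le t_0<V$ and $p_2<\lambda$, then $F_0(V)-F_0(t_0)<\lambda$. For large $n$ this forces $V\le t_0+2\lambda/f$. Since also $1\le\lambda/p_2$ on this event,

$$P(U\le t_0<V,\ p_2<\lambda)\le\lambda\int_{t_0}^{t_0+2\lambda/f}k_2(v)\,dv=O(\lambda^2).$$

As $n\lambda^3=1$, Lemma 3.1 gives $ED^\pm=O(1)$.

Let $r>(|x|+1)/f$. For large $n$ we have $\phi_n\ge1$ on $[r,\infty)$ and $\phi_n\le-1$ on $(-\infty,-r]$. So $A_n-|g_n|$ is nondecreasing on the first half-line and nonincreasing on the second. By the definition of $D^\pm$, the process $w_n+|g_n|$ is at least $-D^+$ on $[0,\infty)$ and at least $-D^-$ on $(-\infty,0]$. Adding the two processes,

$$\inf_{\pm t\ge r}Y_n(t)\ \ge\ -D^\pm+A_n(\pm r)-|g_n(\pm r)|\ =\ -D^\pm+c\big(\tfrac12fr^2\mp xr-r\big)+o_p(1).$$

Markov's inequality now yields

$$\lim_{r\to\infty}\limsup_{n\to\infty}P\Big(\inf_{|t|\ge r}Y_n(t)\le0\Big)=0.$$

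Since $Y_n(0)=0$, outside this event $m_n^+$ and $m_n^-$ are the minima over $[0,r]$ and $[-r,0]$. The corresponding statement for the one-sided minima $m^\pm$ of $Y$ holds with probability tending to $1$ as $r\to\infty$, because $Y(t)\to\infty$ almost surely as $|t|\to\infty$. By Step 2 the two restricted minima converge jointly for each $r$. Hence

$$(m_n^+,m_n^-)\to_d(m^+,m^-). \tag{5.4}$$

*Step 4: the limit law.* Let $\sigma=\{4/(cf^2)\}^{1/3}$, so that $\frac12cf\sigma^2=\sqrt{c\sigma}$. Then

$$Y(x/f-\sigma u)-Y(x/f)=-\sqrt{c\sigma}\,\{\tilde B(u)-u^2\},$$

where $\tilde B(u)=\sigma^{-1/2}\{B(x/f)-B(x/f-\sigma u)\}$ is again standard two-sided Brownian motion. So $Y$ has a unique minimizer, distributed as $(x-\gamma Z)/f$, where

$$\gamma=f\sigma=2\{\tfrac12f/c\}^{1/3}.$$

This minimizer is positive exactly when $m^+<m^-$, and negative exactly when $m^-<m^+$. By (5.3), (5.4) and the portmanteau theorem,

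$$\liminf_nP(\xi_n\le x)\ge P(\gamma Z<x),\qquad \liminf_nP(\xi_n\ge x)\ge P(\gamma Z>x).$$

Both inequalities hold for every $x$. Applying the second at points decreasing to $x$ gives $\limsup_nP(\xi_n\le x)\le P(\gamma Z\le x)$. Together with the first, this shows that $\xi_n\to_d\gamma Z$. □
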